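# A One-Inequality Proof of the Fast Rate Information-theoretic Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu [1] showed that, under the $(\eta,c)$-central condition, the expected excess risk and generalization error of a learning algorithm have bounds that are linear in the individual sample mutual information. Their proof rests on the Donsker–Varadhan formula. We prove the same theorem, with the same constants, by integrating one instance of $1+x\le e^x$. The argument uses no variational formula and no Jensen inequality, and it covers unbounded losses and vanishing densities. The scalar inequality is classical, and the saving comes from applying it directly to the hypothesis of the theorem. The proof also identifies the cases of equality. Finally, we give a short proof that the central and witness conditions imply the $(\eta,c)$-central condition, a step that [1] refers to the literature.

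## I. Introduction

An algorithm whose output $W$ reveals little about its training samples $Z_1,\dots,Z_n$ cannot overfit them by much. Russo and Zou [2] and Xu and Raginsky [3] made this precise using mutual information. Bu, Zou and Veeravalli [4] then bounded the expected generalization error of a $\sigma$-sub-Gaussian loss by

$$\frac1n\sum_{i=1}^n\sqrt{2\sigma^2 I(W;Z_i)} .$$

For fixed $\sigma$ and $I(W;Z_i)$ of order $1/n$, this has order $n^{-1/2}$. The main theorem of Wu et al. [1, Theorem 4], first given in [5], removes the square root under a single exponential moment condition on the excess loss.

This paper concerns the proof of that theorem. It contains the following results.

- We derive the theorem from the scalar inequality
$$pf\le p\log p-p+e^f\qquad(p\ge0,\ f\in\mathbb R).\tag{1}$$
For a suitable choice of $p$ and $f$, the four terms integrate to the quantity to be bounded, the mutual information, $-1$, and a number that the hypothesis bounds by $1$. The whole proof is Appendix A, which uses no other result.
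- We read off when the bounds are equalities, and show that equality occurs for every $n$, every $\eta>0$ and every $c\in(0,1)$.
- We prove the Bernstein and witness criteria of [1] without outside lemmas, and recover Theorems 2, 3, 5 and 6 of [1] by changing $f$.

### A. Related Works

The proof in [1, Appendix D] quotes the Donsker–Varadhan formula [6], centers the excess loss, bounds the centered cumulant generating function, and solves for the risk. The centering is avoidable, as the proof of [1, Theorem 5] already shows. The shortest self-contained route we know of proves the Donsker–Varadhan inequality by a change of measure and Jensen's inequality, and then inserts the central condition. Li and He [7, Lemma 6 and Theorem 3] take this route for an analogous bound on knowledge distillation. Hellström and Durisi [8] use the same two tools for sub-Gaussian losses. Section III-B compares these arguments with ours.

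Our ingredients are known. Inequality (1) is the Fenchel–Young inequality for the exponential function. Integrating it is a textbook proof of the duality formula for entropy [9, Ch. 5], and it underlies the divergence estimator of Nguyen, Wainwright and Jordan [10]. Chu and Raginsky [11] derive generalization bounds from other Young-type inequalities. Writing a fast rate condition as $\mathbb E e^f\le1$ is the viewpoint of exponential stochastic inequalities; see in particular [12, Eq. (10)]. Wang and Mao [13] also choose test functions so that the cumulant term disappears. What we contribute is a more economical proof of the theorem of [1], and we claim no new change-of-measure principle.

## II. Problem Formulation

The sample $\mathcal S_n=(Z_1,\dots,Z_n)$ is i.i.d. with law $\mu$. An algorithm is a Markov kernel $P_{W|\mathcal S_n}$ into a hypothesis space $\mathcal W$, and the loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ is measurable. Write

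$$L(w)=\mathbb E_\mu[\ell(w,Z)],\qquad \hat L(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

Let $w^*$ minimize $L$, with $L(w^*)$ finite so that the excess risk is defined. Put

$$r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad Q=P_W\otimes\mu .$$

As in [1, Definition 1 and Assumption 1], $r$ has a finite mean under $Q$. An expectation without a subscript refers to the joint law of $(W,\mathcal S_n)$.

The expected excess risk, expected empirical excess risk and expected generalization error are

$$R=\mathbb E_Q[r],\qquad \hat R=\frac1n\sum_{i=1}^n\mathbb E[r(W,Z_i)],\qquad G=\mathbb E[L(W)-\hat L(W)].$$

In [1] they are written $\mathbb E[\mathcal R(W)]$, $\mathbb E[\hat{\mathcal R}(W,\mathcal S_n)]$ and $\mathbb E[\mathcal E(W,\mathcal S_n)]$. Since $\hat L(w^*)$ has mean $L(w^*)$,

$$G=R-\hat R\tag{2}$$

whenever $\hat R$ is defined.

Let $p_i$ be the density of the law of $(W,Z_i)$ with respect to $Q$. By definition,

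$$I(W;Z_i)=\mathbb E_Q[p_i\log p_i],$$

with $0\log0=0$, and $I(W;Z_i)=\infty$ if there is no density. Set $\bar I=\frac1n\sum_i I(W;Z_i)$. A bound containing an infinite information term is vacuous, so we take $\bar I<\infty$ throughout.

## III. The Fast Rate Bound

### A. The Bound under the $(\eta,c)$-Central Condition

**Definition 1 ([1]).** Let $\eta>0$ and $0<c\le1$. The excess loss satisfies the *$(\eta,c)$-central condition* if

$$\log\mathbb E_Q[e^{-\eta r}]\le-c\eta R.\tag{3}$$

**Theorem 1 ([1, Theorem 4]).** *Under (3),*

$$R\le\frac1c\,\hat R+\frac1{c\eta n}\sum_{i=1}^n I(W;Z_i),\tag{4}$$

$$G\le\frac{1-c}{c}\,\hat R+\frac1{c\eta n}\sum_{i=1}^n I(W;Z_i).\tag{5}$$

Appendix A proves this by integrating (1) with $p=p_i$ and $f=\eta(cR-r)$.

**Remark 1.** The version in [5] allows any $\eta'\in(0,\eta]$ in place of $\eta$ in (4) and (5). It follows at once, since $\bar I\ge0$.

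### B. Comparison with Existing Proofs

To compare proofs fairly, one must count the proof of the Donsker–Varadhan inequality. For unbounded losses and general densities, the route through Jensen's inequality has four steps.

1. Restrict to $\{p_i>0\}$ and change measure, which gives $\mathbb E[e^{-\eta r}/p_i]\le\mathbb E_Q[e^{-\eta r}]$. The functions on the left are evaluated at $(W,Z_i)$.
2. Apply Jensen's inequality to pass a logarithm inside the left-hand expectation.
3. Split the result into its loss and information terms, using the integrability of $\log p_i$ under the joint law.
4. Insert (3).

Appendix A has two steps: write down (1), and integrate it under $Q$. No quotient is integrated, so the set $\{p_i=0\}$ need not be removed. The right side of (1) is integrable by hypothesis, so the existence of $\hat R$ follows from the same line as the bound. Only linearity and monotonicity of the integral are used.

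The saving over the Jensen route is modest, because that route is already short. There is also little left to remove, since the theorem contains the Donsker–Varadhan inequality for mutual information as a special case.

**Lemma 1.** *Let $V$ be generated from $Z\sim\mu$ by a Markov kernel, and let $g$ be bounded and measurable. Then*

$$\mathbb E[g(V,Z)]\le I(V;Z)+\log\mathbb E_{P_V\otimes\mu}[e^g]\tag{6}$$

*is an instance of (4) with $n=\eta=1$.*

See Appendix B. Every self-contained proof of Theorem 1 is therefore also a proof of (6). Ours adds nothing to the scalar proof of (6) beyond an average over $i$ and identity (2).

### C. Tightness

The proof also shows exactly what the bounds lose.

**Corollary 1.** *Assume (3), and let $\hat R$ be finite. Each of (4) and (5) is an equality if and only if $p_i=e^{\eta(cR-r)}$ holds $Q$-almost surely for every $i$.*

Appendix C proves this through an exact formula for the gap.

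### D. Connection with Other Conditions

Two standard hypotheses imply (3). We state them with the constants of [1, Corollaries 1 and 2].

**Theorem 2.**

*(a) (Bernstein condition.) Suppose that $r\ge-b$ and $\mathbb E_Q[r^2]\le BR$, where $b,B>0$. Then the $(\eta,\frac12)$-central condition holds with*

$$\eta=\min\Big\{\frac1b,\ \frac1{2(e-2)B}\Big\}.$$

*(b) (Central and witness conditions.) Suppose that $\mathbb E_Q[e^{-\eta r}]\le1$ and $\mathbb E_Q[r\mathbf 1_{\{r\le u\}}]\ge\gamma R$, where $\eta,u>0$ and $0<\gamma\le1$. Then for every $0<\lambda<\eta$, the $(\lambda,a\gamma)$-central condition holds with*

$$a=\frac{1-\lambda/\eta}{1+\lambda u}.$$

Both parts are proved in Appendix D. Part (a) is the usual Bernstein estimate. For part (b), [1] omits the main step and refers to Grünwald and Mehta [14, Lemma 13]. The constant, and the plan of a pointwise comparison split at $u$, are due to [14]. We verify the comparison by one differentiation in the learning rate.

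### E. Extensions to Other Assumptions and Intermediate Rates

Other choices of $f$ give Theorems 2, 3, 5 and 6 of [1].

**Corollary 2.**

*(a) If $r$ is $\sigma$-sub-Gaussian under $Q$, then*

$$G=R-\hat R\le\frac1n\sum_{i=1}^n\sqrt{2\sigma^2I(W;Z_i)}.$$

*Moreover, (4) and (5) hold with $c=1-\eta\sigma^2/(2R)$ whenever $0<\eta<2R/\sigma^2$.*

*(b) If $\log\mathbb E_Q[e^{-\eta\ell}]\le-c\eta\,\mathbb E_Q[\ell]$, where $\eta>0$ and $0<c\le1$, then*

$$G\le\frac{1-c}{c}\,\mathbb E[\hat L(W)]+\frac{\bar I}{c\eta}.$$

*(c) If $\log\mathbb E_Q[e^{-vr}]\le-cvR+v\epsilon$, where $v>0$, $\epsilon\ge0$ and $0<c\le1$, then for every $0<\eta\le v$,*

$$G\le\frac{1-c}{c}\,\hat R+\frac{\bar I}{c\eta}+\frac\epsilon c.$$

The choices of $f$ are listed in Appendix E. Taking $v=v(\epsilon)$ in part (c) gives the bound under the $(v,c)$-central condition.

## IV. Examples

### A. A Problem Attaining Equality

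Fix $n\ge1$, $\eta>0$ and $0<c<1$. Put $\rho=1/(2n)$ and $D=-\frac12\log(1-\rho^2)>0$. Let the $Z_i$ be uniform on $\{-1,1\}$, and let $\mathcal W=\{-1,0,1\}$. The algorithm outputs $w\in\{-1,1\}$ with probability $\frac12(1+\rho w\sum_iZ_i)$. Then $P_W$ is uniform on $\{-1,1\}$ and $p_i(w,z)=1+\rho wz$.

Define $\ell(0,z)=0$ and

$$\ell(w,z)=\frac1\eta\Big(\frac{cD}{1-c}-\log(1+\rho wz)\Big),\qquad w=\pm1 .$$

Both nonzero hypotheses have risk $D/(\eta(1-c))>0$. Hence $w^*=0$ and $R=D/(\eta(1-c))$, so $e^{\eta(cR-r)}=p_i$ holds $Q$-almost surely. This function has $Q$-mean one, which gives (3). By Corollary 1, both (4) and (5) are equalities.

### B. Gaussian Mean Estimation

In the running example of [1], $Z_i\sim\mathcal N(m,\sigma^2)$, $\ell(w,z)=(w-z)^2$, and $W$ is the mean of $n\ge2$ samples. Here

$$R=-\hat R=\frac{\sigma^2}{n},\qquad I(W;Z_i)=\frac12\log\frac n{n-1}.$$

Fix $t=\eta\sigma^2\in(0,\frac12)$. Integrating first over $Z$ and then over $W$ gives

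$$\mathbb E_Q[e^{-\eta r}]=\mathbb E\big[e^{-\eta(1-2t)(W-m)^2}\big]=\Big(1+\frac{2t(1-2t)}n\Big)^{-1/2}.$$

Thus (3) holds with $c_n=\frac n{2t}\log\big(1+\frac{2t(1-2t)}n\big)$, which tends to $1-2t$. The ratio of the right side of (4) to $R$ is

$$\frac1{c_n}\Big(\frac n{2t}\log\frac n{n-1}-1\Big)\longrightarrow\frac1{2t}.$$

Choosing $t$ near $\frac12$ makes the limiting ratio arbitrarily close to one.

## V. Conclusion

The $(\eta,c)$-central condition says that $e^{\eta(cR-r)}$ has mass at most one under the product law, while the joint density $p_i$ has mass exactly one. Comparing these two functions pointwise through $1+x\le e^x$ proves the fast rate bound at full strength. The bound is an equality precisely when they coincide for every $i$.

## Appendix A: Proof of Theorem 1

*Proof.* For $p>0$, take $x=f-\log p$ in $1+x\le e^x$ and multiply by $p$. This gives

$$pf\le p\log p-p+e^f,$$

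which also holds for $p=0$.

Apply this pointwise with $p=p_i$ and $f=\eta(cR-r)$. Condition (3) says that $\mathbb E_Q[e^f]\le1$. The right side is therefore $Q$-integrable, so the left side has an integral in $[-\infty,\infty)$, and

$$\mathbb E[f(W,Z_i)]=\mathbb E_Q[p_if]\le I(W;Z_i)-1+1=I(W;Z_i).\tag{7}$$

Averaging over $i$ gives $\eta(cR-\hat R)\le\bar I$, which is (4). Subtracting $\hat R$ from (4) and using (2) gives (5). If $\hat R=+\infty$, then $G=-\infty$ and (5) is trivial. $\square$

## Appendix B: Proof of Lemma 1

*Proof.* Choose $K>\sup g$. Take $n=\eta=1$, $W=V$ and $\ell=K-g$. Adjoin a hypothesis with loss identically zero that the algorithm never outputs. Every other hypothesis has positive risk, so the new one is $w^*$. Hence $r=K-g$ holds $Q$-almost surely, and $R=K-\mathbb E_Q[g]>0$.

Let $\Lambda=\log\mathbb E_Q[e^g]$. Since $\mathbb E_Q[g]\le\Lambda<K$, the number $c=(K-\Lambda)/R$ lies in $(0,1]$. With this $c$, condition (3) holds with equality. Multiplied by $c$, inequality (4) reads

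$$K-\Lambda\le K-\mathbb E[g(V,Z)]+I(V;Z),$$

which is (6). $\square$

## Appendix C: Proof of Corollary 1

*Proof.* Let $f=\eta(cR-r)$, and let

$$\delta_i=p_i\log p_i-p_i+e^f-p_if\ge0$$

be the gap in (1). Since $1+x=e^x$ only at $x=0$, and $\delta_i=e^f>0$ where $p_i=0$, the gap vanishes exactly where $p_i=e^f$. Integrating and averaging gives

$$\bar I-\eta(cR-\hat R)=\big(1-\mathbb E_Q[e^f]\big)+\frac1n\sum_{i=1}^n\mathbb E_Q[\delta_i].$$

The left side is $c\eta$ times the gap in either (4) or (5). Every term on the right is nonnegative, so equality forces $p_i=e^f$ almost surely for all $i$. Conversely, if $p_i=e^f$ for all $i$, then $\mathbb E_Q[e^f]=1$ and every term vanishes. $\square$

## Appendix D: Proof of Theorem 2

*Proof.* For $t>0$ and real $x$, define

$$k_t(x)=\frac{e^{-tx}-1+tx}{t^2}=x^2\int_0^1(1-s)e^{-stx}\,ds.$$

(a) If $x\ge-b$, then $-\eta x\le1$, so

$$k_\eta(x)\le x^2\int_0^1(1-s)e^s\,ds=(e-2)x^2.$$

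Since $R\ge0$ and $(e-2)\eta B\le\frac12$,

$$\mathbb E_Q[e^{-\eta r}]\le1-\eta R+(e-2)\eta^2BR\le1-\frac{\eta R}2\le e^{-\eta R/2}.$$

(b) We have $tk_t(x)=x\int_0^1(1-e^{-stx})\,ds$. Differentiating this integral and the one for $k_t(x)$ gives, for $x\le u$,

$$\frac{\partial}{\partial t}\big[(1+tu)k_t(x)\big]=x^2\int_0^1s\big(u-(1-s)x\big)e^{-stx}\,ds\ge0.$$

Compare $t=\lambda$ with $t=\eta$. Since $1-a=\frac{\lambda(1+\eta u)}{\eta(1+\lambda u)}$, we obtain

$$\lambda k_\lambda(x)\le(1-a)\,\eta k_\eta(x)\qquad(x\le u).\tag{8}$$

Now put

$$h_t(x)=x-tk_t(x)=\frac{1-e^{-tx}}t=\int_0^xe^{-ty}\,dy.$$

For every real $x$,

$$h_\lambda(x)\ge a\,x\,\mathbf 1_{\{x\le u\}}+(1-a)h_\eta(x).\tag{9}$$

For $x\le u$, this is (8). For $x>u$, it follows from $h_\lambda(x)\ge h_\eta(x)\ge0$ and $0<a<1$.

Set $x=r$ in (9). The right side is $Q$-integrable because $r$ and $e^{-\eta r}$ are. The central condition gives $\mathbb E_Q[h_\eta(r)]\ge0$, and the witness condition then gives $\mathbb E_Q[h_\lambda(r)]\ge a\gamma R$. Therefore

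$$\mathbb E_Q[e^{-\lambda r}]\le1-\lambda a\gamma R\le e^{-\lambda a\gamma R}.\qquad\square$$

## Appendix E: Proof of Corollary 2

*Proof.* Inequality (7) used only $\mathbb E_Q[e^f]\le1$. Each $f$ below has this property by the corresponding hypothesis. As in Appendix A, an empirical term equal to $+\infty$ makes $G=-\infty$, so we may take these terms finite.

(a) Sub-Gaussianity gives $\log\mathbb E_Q[e^{\lambda(R-r)}]\le\lambda^2\sigma^2/2$. For $\lambda>0$, take $f=\lambda(R-r)-\lambda^2\sigma^2/2$. Then

$$R-\mathbb E[r(W,Z_i)]\le\frac{I(W;Z_i)}\lambda+\frac{\lambda\sigma^2}2.$$

Take the infimum over $\lambda$ and average over $i$. For the second claim, the same $f$ at $\lambda=\eta$ equals $\eta(cR-r)$ with $c=1-\eta\sigma^2/(2R)$.

(b) Take $f=\eta(c\,\mathbb E_Q[\ell]-\ell)$. Averaging (7) gives $c\,\mathbb E_Q[\ell]\le\mathbb E[\hat L(W)]+\bar I/\eta$. Divide by $c$ and use $G=\mathbb E_Q[\ell]-\mathbb E[\hat L(W)]$.

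(c) Take $f=v(cR-\epsilon-r)$. Averaging (7) gives

$$cR\le\hat R+\epsilon+\frac{\bar I}v\le\hat R+\epsilon+\frac{\bar I}\eta.$$

Divide by $c$ and use (2). $\square$

## References

[1] X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, "Fast rate information-theoretic bounds on generalization errors," arXiv:2303.14658.

[2] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Artificial Intelligence and Statistics*, 2016, pp. 1232–1240.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Advances in Neural Information Processing Systems*, 2017.

[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE Journal on Selected Areas in Information Theory*, vol. 1, no. 1, pp. 121–130, 2020.

[5] X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, "Fast rate generalization error bounds: Variations on a theme," in *IEEE Information Theory Workshop*, 2022, pp. 43–48.

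[6] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Communications on Pure and Applied Mathematics*, vol. 28, no. 1, pp. 1–47, 1975.

[7] B. Li and H. He, "On the generalization of knowledge distillation: An information-theoretic view," arXiv:2605.13143, 2026.

[8] F. Hellström and G. Durisi, "Generalization bounds via information density and conditional information density," *IEEE Journal on Selected Areas in Information Theory*, vol. 1, no. 3, pp. 824–839, 2020.

[9] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[10] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Transactions on Information Theory*, vol. 56, no. 11, pp. 5847–5861, 2010.

[11] Y. Chu and M. Raginsky, "A unified framework for information-theoretic generalization bounds," in *Advances in Neural Information Processing Systems*, 2023.

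[12] P. D. Grünwald, M. F. Pérez-Ortiz, and Z. Mhammedi, "Exponential stochastic inequality," arXiv:2304.14217, 2023.

[13] Z. Wang and Y. Mao, "Generalization bounds via conditional $f$-information," in *Advances in Neural Information Processing Systems*, 2024.

[14] P. D. Grünwald and N. A. Mehta, "Fast rates for general unbounded loss functions: From ERM to generalized Bayes," *Journal of Machine Learning Research*, vol. 21, no. 56, pp. 1–80, 2020.
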